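# A Sharp Cube-Root Error Bound for Generic Multiobjective Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Gadhi and Dempe replace the lower level of a multiobjective bilevel problem by a Lipschitz max–min constraint. The resulting system violates the nonsmooth Mangasarian–Fromovitz constraint qualification, and we determine which error bound it satisfies generically. We assume that the lower-level objective and all constraints are either locally Lipschitz and subanalytic, or of class $C^\infty$, and that the lower-level feasible set lies in the interior of a fixed ball. After almost every polynomial perturbation of a suitable fixed degree, the distance to the bilevel feasible set is locally bounded by a multiple of the cube root of the residual. This holds in all dimensions, without convexity or constraint qualifications, and it characterizes local weak efficiency by an exact penalty. An example with two objectives, two upper-level variables and one lower-level variable shows that both conclusions fail for every exponent above $1/3$ on an open set of data.

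**Keywords** Bilevel programming · Multiobjective optimization · Error bound · Exact penalty · Genericity

## 1 Introduction

In a bilevel problem, some of the variables must solve a second optimization problem. Optimality conditions are usually obtained by expressing this requirement through inequalities and moving these into the objective. This works if the violation of the inequalities controls the distance to the feasible set.

Ye and Zhu [2] used the optimal value function and introduced partial calmness, which amounts to exact penalization with exponent one. Ye, Zhu and Zhu [3] obtained square-root bounds under strong monotonicity. For subanalytic equilibrium constraints, Luo et al. [4] derived exact penalties with an unspecified exponent. Li et al. [5] gave explicit exponents for parametric polynomial systems; these tend to zero as the degree or the dimensions grow.

For generic problems with a single upper-level variable, Jongen and Shikhman [6] described the feasible set, and Ke et al. [7] proved partial calmness of a combined program. Jiang et al. [8] showed that the usual lower-level regularity conditions cannot always be restored at every upper-level point by a small perturbation.

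Gadhi and Dempe [1] treat multiobjective problems through a max–min function $\Psi$, of a kind also used by Ye [9]. Unlike the value function, $\Psi$ is locally Lipschitz without any lower-level regularity. They suggest that the nonsmooth Mangasarian–Fromovitz constraint qualification may hold for their reformulation, which would give an error bound with exponent one. This qualification cannot hold (Remark 3.1), so we ask for the best exponent that is generically available.

For Lipschitz subanalytic or smooth data, with a bounded lower-level feasible set, we show that the answer is $1/3$. Here "generically" means for almost every perturbation in a finite-dimensional space of polynomials. The exponent improves to $1/2$ if the lower level is convex, or if its constraints are inactive and its objective is $C^4$. To our knowledge, no generic exponent independent of the dimensions and degrees was known for nonconvex bilevel problems.

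The proof combines a quadratic perturbation in the manner of Borwein and Preiss [10] with a variant of Ioffe's Sard theorem [11]. For smooth data, we show that the perturbed feasible sets together form a set which, at the relevant points, is locally diffeomorphic to a semialgebraic set. That step adapts the finite determinacy methods of Tougeron, Mather and Damon [12–14].

Section 2 collects the tools. Section 3 proves the error bound and the optimality conditions, Sect. 4 gives the example, and Sect. 5 concludes.

## 2 Preliminaries

Write $d(u,A)$ for the Euclidean distance from $u$ to $A$. A point $\bar u\in A$ is a *local weak efficient solution* for $F=(F_1,\dots,F_n)$ on $A$ iff $\max_i\,(F_i(u)-F_i(\bar u))\ge0$ for all $u\in A$ near $\bar u$. Hiriart-Urruty's function [15] is
$$\Delta_A(v):=d(v,A)-d(v,\mathbb R^n\setminus A).$$
For $A=-\mathbb R^n_+$, it equals $\max_i v_i$ on $A$ and is positive outside $A$.

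We use the following classical facts. Strata are $C^\infty$ manifolds.

**Proposition 2.1** [16, 17]

(i) *If $B$ is a bounded subanalytic set, then $\operatorname{cl}B$ has a finite Whitney stratification in which $B$ is a union of strata.*

(ii) *(Thom's first isotopy lemma.) A smooth map which is proper on a locally closed Whitney stratified set, and is a submersion on each stratum, is locally trivial over its target by stratum-preserving homeomorphisms.*

**Proposition 2.2** (Malgrange's preparation theorem, [18, Chap. IV]) *Let $\mathcal R$ and $\mathcal R'$ be the rings of $C^\infty$ germs in the variables $v$ and $(v,z)$, respectively, and let $\mathfrak n$ be the maximal ideal of $\mathcal R$. A finitely generated $\mathcal R'$-module $\mathcal M$ with $\dim_{\mathbb R}\mathcal M/\mathfrak n\mathcal M<\infty$ is finitely generated over $\mathcal R$.*

For $A\subset\mathbb R^N\times\mathbb R^L$, put $A_\omega:=\{u:(u,\omega)\in A\}$. Call a point of $\operatorname{cl}A$ *tame* iff there are a $C^\infty$ diffeomorphism $\Phi$, defined on an open neighborhood $O$ of the point, and a subanalytic set $B$ such that $\Phi(A\cap O)=B\cap\Phi(O)$.

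The next statement is a variant of results of Ioffe [11] and Daniilidis and Pang [19]. We prove it because our sets need not be closed.

**Proposition 2.3** *For almost every $\bar\omega\in\mathbb R^L$ and every tame point $(\bar u,\bar\omega)$, there is $\kappa>0$ such that*
$$d(u,A_{\bar\omega})\le\kappa\|\omega-\bar\omega\|\qquad\text{for all }(u,\omega)\in A\text{ near }(\bar u,\bar\omega).$$

*Proof* At a tame point, take a closed ball $\mathbb B\subset\Phi(O)$ centered at its image, and put $A':=\Phi^{-1}(B\cap\mathbb B)\subset A$. Countably many of the sets $\Phi^{-1}(\operatorname{int}\mathbb B)$ cover all tame points. It therefore suffices to treat one set $A'$.

Stratify the compact set $K:=\operatorname{cl}A'$ by Proposition 2.1(i). By Sard's theorem, almost every $\bar\omega$ is a regular value of the projection $(u,\omega)\mapsto\omega$ on every stratum. Fix such a value.

Whitney's condition (a) and compactness give an open ball $W$ centered at $\bar\omega$ and a constant $c>0$ with the following property. At each point of $K$ over $W$, every $\dot\omega\in\mathbb R^L$ lifts to a vector $(\dot u,\dot\omega)$ tangent to the stratum, with $\|\dot u\|\le c\|\dot\omega\|$.

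Let $(u,\omega)\in A'$ with $\omega\in W$, and let $(u',\omega')$ minimize
$$\|u'-u\|+2c\|\omega'-\bar\omega\|$$
over $K$. Then $\omega'\in W$. If $\omega'\neq\bar\omega$, moving within the stratum along a lift of $\bar\omega-\omega'$ decreases this function. Hence $\omega'=\bar\omega$, and $d(u,K_{\bar\omega})\le2c\|\omega-\bar\omega\|$.

By Proposition 2.1(ii), the pair $(K,A')$ is a product over a neighborhood of $\bar\omega$. Since $A'$ is dense in $K$, the fiber $A'_{\bar\omega}$ is dense in $K_{\bar\omega}$. The assertion follows. □

## 3 Error Bounds and Optimality Conditions

Let $\Theta\subset\mathbb R^{n_2}$ be a closed ball. Let $F_1,\dots,F_n$, $G_1,\dots,G_p$, $f$ and $g_1,\dots,g_q$, with $q\ge1$, be locally Lipschitz functions of $u=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. Put
$$Y(x):=\{y\in\Theta:g(x,y)\le0\}.$$
Let $V(x)$ and $S(x)$ be the optimal value and the solution set of the problem of minimizing $f(x,\cdot)$ over $Y(x)$. We study
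$$(P)\qquad \mathbb R^n_+\text{-Minimize }F(u)\quad\text{subject to}\quad u\in\bar S:=\{(x,y):G(x,y)\le0,\ y\in S(x)\}.$$

The reformulation $(P^*)$ of [1] has the constraints $G\le0$, $g\le0$ and $\Psi\le0$, where
$$\Psi(x,y):=\max_{z\in\Theta}\min\bigl\{f(x,y)-f(x,z),\,-\Delta_{-\mathbb R^q_+}(g(x,z))\bigr\}.$$
Its *residual* is the continuous function
$$r:=\max\{0,G_1,\dots,G_p,g_1,\dots,g_q,\Psi\}.$$

In [1], $\Theta$ is a compact neighborhood of the lower-level feasible sets for all $x$ near the reference point. Enlarging it to a ball changes neither $(P)$ nor $r$ there. Accordingly, we call $\bar u=(\bar x,\bar y)$ *admissible* iff
$$r(\bar u)=0\qquad\text{and}\qquad \bar y\in Y(\bar x)\subset\operatorname{int}\Theta .$$

Set $M_u(z):=\max\{f(x,z)-f(x,y),\,g_1(x,z),\dots,g_q(x,z)\}$. Then
$$\max\{0,\Psi(u)\}=\max\{0,-\min_\Theta M_u\}.\tag{1}$$
In particular,
$$r(u)\le f(u)-V(x)\qquad\text{if }y\in Y(x)\text{ and }G(u)\le0,\tag{2}$$
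so $r$ vanishes on $\bar S$.

**Remark 3.1** The choice $z=y$ gives $\Psi(x,y)\ge0$ for $y\in Y(x)$, as in [1, Lemma 3.1]. At an admissible point, the nonsmooth Mangasarian–Fromovitz constraint qualification would produce nearby points with $g<0$ and $\Psi<0$. It therefore fails at every admissible point.

Moreover, $r$ can vanish outside $\bar S$, so [1, Lemma 3.2] needs an additional hypothesis. For $f=y$, $g=(y^2-1)^2$ and $\Theta=[-2,2]$, this happens at $y=1$. We do not use that lemma.

We now introduce the perturbations. Let $\mathcal P_D$ be the space of polynomial maps $\pi=(\pi_0,\dots,\pi_q):\mathbb R^{n_2}\to\mathbb R^{q+1}$ of degree at most $D$, where $D\ge2$. For $\omega=(\pi,\beta)\in\Omega_D:=\mathcal P_D\times\mathbb R^p$, the problem $(P_\omega)$ has the data
$$f(x,y)+\pi_0(y),\qquad g_s(x,y)+\pi_s(y),\qquad G(x,y)+\beta .$$
Its objects carry the subscript $\omega$.

We shall refer to two optional conditions at an admissible point $\bar u$:

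- $(C_1)$: $f(x,\cdot)$ and all $g_s(x,\cdot)$ are convex on $\Theta$ for $x$ near $\bar x$;
- $(C_2)$: $g(\bar u)<0$, and $f$ is $C^4$ near $\bar u$.

The first lemma turns an approximately feasible point into a feasible point of a nearby problem.

**Lemma 3.1** *Let $\bar u$ be admissible for $(P_\omega)$. Let $\theta=1/3$, or let $\theta=1/2$ and suppose that $(P_\omega)$ satisfies $(C_1)$ or $(C_2)$. Then there is $C>0$ with the following property. For all $u=(x,y)$ near $\bar u$ and all small $\delta>0$ with $r_\omega(u)\le\delta$, there are $y'$ and $\omega'\in\Omega_D$ such that*
$$(x,y')\in\bar S_{\omega'},\qquad \|y'-y\|+\|\omega'-\omega\|\le C\delta^\theta .$$

*Proof* Renaming the data, we may assume $\omega=0$. Write $M=M_u$. By (1), $M\ge-\delta$ on $\Theta$. Also $M(y)\le\delta$. We first find $y'\in\Theta$ and a polynomial $Q$ of degree at most two such that
$$M+Q\ge0\ \text{ on }\Theta,\qquad (M+Q)(y')=0,\qquad \|y'-y\|+\|Q\|=O(\delta^\theta).\tag{3}$$
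All implied constants are independent of $u$ and $\delta$.

• *The general case.* Let $y'$ minimize $M(z)+\delta^{1/3}\|z-y\|^2$ over $\Theta$, with minimum value $m\in[-\delta,\delta]$. Then $\|y'-y\|^2\le2\delta^{2/3}$. Take $Q(z):=\delta^{1/3}\|z-y\|^2-m$.

• *Under $(C_1)$.* We use the Brøndsted–Rockafellar argument [20]. Let $y'$ minimize $M(z)+\|z-y\|^2$ over $\Theta$. Then $\|y'-y\|^2\le2\delta$ and $|M(y')|\le\delta$. By convexity, (3) holds for $Q(z):=2\langle y'-y,z-y'\rangle-M(y')$.

• *Under $(C_2)$.* We use estimates of Fefferman–Phong type [21]. There is a fixed $\rho>0$ such that the closed ball of radius $\rho$ about $y$ lies in $\Theta$ and all $g_s(x,\cdot)<-\delta$ on it. For a unit vector $e$, the function
$$P(h):=f(x,y+he)-f(x,y)+\delta$$
is therefore nonnegative on $[-\rho,\rho]$. Write
$$P(h)=\delta+a_1h+a_2h^2+a_3h^3+R(h),\qquad |R(h)|\le Kh^4.$$
From $P(\pm h)\ge0$ we get
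$$|a_1h+a_3h^3|\le\delta+a_2h^2+Kh^4\qquad(0<h\le\rho).\tag{4}$$
The choice $h=\delta^{1/4}$ gives $a_2\ge-(1+K)\sqrt\delta$.

Put $\lambda:=(\max\{a_2,0\}+\sqrt\delta)^{1/2}$. This quantity is bounded, so $2c\lambda\le\rho$ for a fixed $c>0$. Since $\delta\le\lambda^4$, applying (4) at $c\lambda$ and $2c\lambda$ gives $a_3=O(\lambda)$. Applying it at $c\sqrt\delta/\lambda\le c\lambda$ then gives $a_1=O(\lambda\sqrt\delta)$.

For a sufficiently small fixed $c'>0$ and $0\le h\le c'\lambda$, we obtain
$$P(h)-\delta-a_1h\ge(a_2-\lambda^2/2)h^2\ge-(2+K)\sqrt\delta\,h^2 .$$
For $c'\lambda\le h\le\rho$, nonnegativity of $P$ gives
$$P(h)-\delta-a_1h\ge-\delta-|a_1|h\ge-O(\sqrt\delta)\,h^2 .$$

Take $y':=y$ and
$$Q(z):=-\langle\nabla_yf(u),z-y\rangle+C'\sqrt\delta\,\|z-y\|^2,$$
with $C'$ large and fixed. The last two estimates give $M+Q\ge0$ for $\|z-y\|\le\rho$. For $\|z-y\|\ge\rho$ we have $Q\ge\delta$, because $\nabla_yf(u)=O(\sqrt\delta)$. This proves (3).

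In each case, add $Q(z)+\delta\|z-y'\|^2$ to $f$ and to every $g_s$. By (3), $y'$ is feasible for the new lower level at $x$, with new objective value at most $f(x,y)$. Every other feasible point has new objective value greater than $f(x,y)$. Thus $y'$ solves the new lower-level problem. Finally, $G_j(x,y')\le\delta+O(\|y'-y\|)$, so subtracting a constant of size $O(\delta^\theta)$ from each $G_j$ completes the construction. □

To return from $\omega'$ to $\omega$, we shall apply Proposition 2.3 to
$$\mathcal A:=\{(x,y,t,\omega):(x,y)\in\bar S_\omega,\ t=f_\omega(x,y)\}.$$
The next two lemmas supply the required tameness. In both, $f$, $g$ and $G$ are of class $C^\infty$.

Put $H:=(f,g_1,\dots,g_q)$, $w:=(x,t,\pi)$ and
$$\varphi(w,z):=H(x,z)+\pi(z)-te_0,\qquad I(w,z):=\{i:\varphi_i(w,z)=0\},$$
where $e_0,\dots,e_q$ are the unit vectors. Call $z$ *singular* for $w$ iff the gradients $\nabla_z\varphi_i(w,z)$, $i\in I(w,z)$, are linearly dependent.

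Let $\mathcal O$ be the ring of germs at a given point $z$, and $\mathfrak m$ its maximal ideal. For $\gamma\in\mathcal O^I$, let $T(\gamma)\subset\mathcal O^I$ be the submodule generated by the partial derivatives $\partial\gamma/\partial z_j$ and the vectors $\gamma_ie_i$, $i\in I$.

**Lemma 3.2** *There is an integer $k\ge1$, depending only on $n_1,n_2,q$, such that the following holds for $D\ge(n_1+2)(k+1)$. For almost every $\pi\in\mathcal P_D$ and every $(x,t)$, there are at most $n_1+1$ singular points. At each of them,*
$$\mathfrak m^k\mathcal O^I\subset T(\varphi_I(w,\cdot)),\qquad I=I(w,z).\tag{5}$$

*Proof* Fix $I\ne\emptyset$. Among the complex $k$-jets $\gamma$ at $0$ with $\gamma(0)=0$, consider the algebraic set
$$W_k:=\{\gamma:\dim\mathcal O^I/(T(\gamma)+\mathfrak m^k\mathcal O^I)\ge k\}.$$
Suppose that the jet of a holomorphic or real smooth germ lies outside $W_k$. Then two consecutive members of the chain $T(\gamma)+\mathfrak m^j\mathcal O^I$, $0\le j\le k$, coincide. Nakayama's lemma gives $\mathfrak m^{k-1}\mathcal O^I\subset T(\gamma)$. It follows that $W_{k+1}$ lies in the preimage of $W_k$ under truncation. Hence $\operatorname{codim}W_k$ is nondecreasing.

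• We show that $\operatorname{codim}W_k\to\infty$, following Tougeron [12]. Otherwise the codimension is eventually constant. Each irreducible component of $W_{k+1}$ of that codimension is then the full preimage of such a component of $W_k$. The number of these components is positive and nonincreasing, so it stabilizes. Consequently, some jet $\gamma\in W_k$ has all its extensions in $W_l$ for all $l\ge k$.

Regard $\gamma$ as a polynomial, and put $\tilde\gamma_i:=\gamma_i+\sum_jc_{ij}z_j^{k+1}$. By the parametric Sard theorem, we can choose the $c_{ij}$ so that $0$ is a regular value of $\tilde\gamma_{I'}$ on $\mathbb C^{n_2}\setminus\{0\}$ for every nonempty $I'\subset I$. The generators of $T(\tilde\gamma)$ then span $\mathbb C^I$ at each $z\ne0$. By the Nullstellensatz, the ideal of their maximal minors contains a power of $\mathfrak m$. By Cramer's rule, $T(\tilde\gamma)$ has finite codimension. Thus the jets of $\tilde\gamma$ eventually lie outside $W_l$, a contradiction.

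• Choose $k$ with $\operatorname{codim}W_k>n_1+1+n_2$ for every $I$. The real points of $W_k$ form a finite union of manifolds of at least this codimension. The map sending $(x,t,\pi,z)$ to the $k$-jet of $\varphi_I(w,\cdot)$ at $z$ is a submersion. The preimage of $W_k$ therefore has dimension less than $\dim\mathcal P_D$, and its projection to $\mathcal P_D$ is null. This proves (5).

• The $1$-jets with $\varphi_I=0$ and dependent gradients have codimension at least $n_2+1$. By Hermite interpolation, $\mathcal P_D$ realizes arbitrary $k$-jets at any $n_1+2$ distinct points. Having $n_1+2$ distinct singular points thus imposes codimension at least $(n_1+2)(n_2+1)$. This exceeds $n_1+1+(n_1+2)n_2$, the number of variables other than $\pi$. The corresponding set of $\pi$ is again null. □

**Lemma 3.3** *Let $k$ and $D$ be as in Lemma 3.2, and let $\bar\pi$ satisfy its conclusion. If $\bar\omega=(\bar\pi,\bar\beta)$ and $\bar u$ is admissible for $(P_{\bar\omega})$, then $(\bar u,f_{\bar\omega}(\bar u),\bar\omega)$ is a tame point for $\mathcal A$.*

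*Proof* The point lies in $\operatorname{cl}\mathcal A$, by Lemma 3.1 with $u=\bar u$ and $\delta\downarrow0$. Put
$$\bar w:=(\bar x,f_{\bar\omega}(\bar u),\bar\pi),\qquad Z(w):=\{z\in\Theta:\varphi(w,z)\le0\}.$$
By admissibility, $Z(\bar w)\subset\operatorname{int}\Theta$, and no point of $\Theta$ makes all components of $\varphi(\bar w,\cdot)$ negative. Hence every point of $Z(\bar w)$ is singular. We can thus write $Z(\bar w)=\{z^1,\dots,z^N\}$, with $N\le n_1+1$ and $z^1=\bar y$.

Let $I_\nu:=I(\bar w,z^\nu)$, and let $H^\nu$ be the Taylor polynomial of degree $k+1$ of $H_{I_\nu}(\bar x,\cdot)$ at $z^\nu$. Near $z^\nu$, consider
$$\varphi^{\nu,\sigma}(w,z):=\varphi_{I_\nu}(w,z)+\sigma\bigl(H^\nu(z)-H_{I_\nu}(x,z)\bigr),\qquad0\le\sigma\le1 .$$
The map $\varphi^{\nu,1}$ is polynomial in $(w,z)$. We shall construct a flow that preserves the signs of the components along these homotopies.

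• *The infinitesimal equation.* We seek smooth maps $\xi^\nu(\sigma,w,z)$ and $\eta^\nu(\sigma,w,z)$, and a smooth map $\mu(\sigma,w)\in\mathcal P_D$ common to all $\nu$, such that
$$-\partial_\sigma\varphi^{\nu,\sigma}=D_z\varphi^{\nu,\sigma}\,\xi^\nu+\operatorname{diag}(\varphi^{\nu,\sigma})\,\eta^\nu+\mu(\sigma,w)_{I_\nu}(z),\tag{6}$$
$$\xi^\nu(\sigma,\bar w,z^\nu)=0,\qquad\mu(\sigma,\bar w)=0.\tag{7}$$
By a partition of unity in $\sigma$, it suffices to find germs at each $\sigma_0\in[0,1]$.

At $w=\bar w$, the homotopy changes $\varphi_{I_\nu}$ by $\sigma R^\nu(z)$, where $R^\nu\in\mathfrak m^{k+2}\mathcal O^{I_\nu}$. The generators of $T$ therefore change only by terms in $\mathfrak m^{k+1}$. By Nakayama's lemma, (5) remains true for $\varphi^{\nu,\sigma}(\bar w,\cdot)$ over the ring of germs in $(\sigma,z)$, with $\mathfrak m$ the ideal generated by $z-z^\nu$. Since $R^\nu\in\mathfrak m\cdot\mathfrak m^k\mathcal O^{I_\nu}$, we can solve (6) on $\{w=\bar w\}$ with $\mu=0$ and with $\xi^\nu$ vanishing at $z^\nu$.

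Extend this solution independently of $w$. By Hadamard's lemma, the remaining error in (6) has the form
$$\sum_l(w_l-\bar w_l)\,\rho^\nu_l(\sigma,w,z).\tag{8}$$

Let $\mathcal R$ be the ring of germs in $(\sigma,w)$ at $(\sigma_0,\bar w)$, with maximal ideal $\mathfrak n$. Let $\mathcal M_\nu$ be the module of $\mathbb R^{I_\nu}$-valued germs in $(\sigma,w,z)$, modulo the columns of $D_z\varphi^{\nu,\sigma}$ and $\operatorname{diag}(\varphi^{\nu,\sigma})$. Then
$$\mathcal M_\nu/\mathfrak n\mathcal M_\nu=\mathcal O^{I_\nu}/T(\varphi^{\nu,\sigma_0}(\bar w,\cdot)),$$
which is a quotient of $\mathcal O^{I_\nu}/\mathfrak m^k\mathcal O^{I_\nu}$. By Proposition 2.2, $\mathcal M:=\bigoplus_\nu\mathcal M_\nu$ is finitely generated over $\mathcal R$. By Hermite interpolation, $\mathcal P_D$ spans $\mathcal M/\mathfrak n\mathcal M$. By Nakayama's lemma, it generates $\mathcal M$ over $\mathcal R$.

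Thus each tuple $(\rho^1_l,\dots,\rho^N_l)$ has the form of the right-hand side of (6), with a common $\mu$. Multiplying these representations by $w_l-\bar w_l$ and summing removes the error (8) and preserves (7).

• *The flow.* Keep $x$ and $t$ fixed, and integrate
$$d\pi/d\sigma=\mu,\qquad dz/d\sigma=\xi^\nu .$$
By (7), $(\bar w,z^\nu)$ is stationary, so the time-one map is defined near it. This map is a local diffeomorphism
$$(w,z)\mapsto(\Lambda(w),\Gamma^\nu(w,z)),$$
where $\Lambda$ is a local diffeomorphism independent of $\nu$. By (6), along trajectories,
$$\tfrac{d}{d\sigma}\varphi_i^{\nu,\sigma}=-\eta^\nu_i\,\varphi_i^{\nu,\sigma}.$$
Hence $\varphi_i(w,z)$ and $\varphi^{\nu,1}_i(\Lambda(w),\Gamma^\nu(w,z))$ have the same sign for all $i\in I_\nu$.

• *The semialgebraic model.* Near the reference point, $\mathcal A$ is described by three conditions:

(a) $\varphi_0(w,y)=0$ and $\varphi_s(w,y)\le0$ for all $s\ge1$;

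(b) no $z\in\Theta$ satisfies $\varphi_0(w,z)<0$ and $\varphi_s(w,z)\le0$ for all $s\ge1$;

(c) $G(x,y)+\beta\le0$.

Choose small disjoint neighborhoods $O_\nu\subset\Theta$ of the points $z^\nu$ on which the components outside $I_\nu$ stay negative. Choose open balls $B_\nu$ about $z^\nu$ with $B_\nu\subset\Gamma^\nu(w,O_\nu)$ for all $w$ near $\bar w$. By compactness, for $w$ close enough to $\bar w$,
$$Z(w)\subset\bigcup_\nu O_\nu,\qquad\Gamma^\nu(w,Z(w)\cap O_\nu)\subset B_\nu .$$

Condition (b) therefore says that, for every $\nu$, no point of $B_\nu$ satisfies the corresponding sign conditions for the polynomial map $\varphi^{\nu,1}(\Lambda(w),\cdot)$. This is a semialgebraic condition on $\Lambda(w)$. Similarly, (a) is semialgebraic in $(\Lambda(w),\Gamma^1(w,y))$. Thus the local diffeomorphism
$$(w,y,\beta)\mapsto\bigl(\Lambda(w),\,\Gamma^1(w,y),\,G(x,y)+\beta\bigr)$$
carries $\mathcal A$ locally onto a semialgebraic set. □

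We can now prove the error bound.

**Theorem 3.1** *Suppose that one of the following holds:*

- $(H_1)$: *$f,g,G$ are locally Lipschitz and subanalytic, and $D\ge2$;*
- $(H_2)$: *$f,g,G$ are of class $C^\infty$, and $D$ is as in Lemma 3.2.*

*Then, for almost every $\omega\in\Omega_D$ and every admissible point $\bar u$ of $(P_\omega)$, there is $\kappa>0$ such that*
$$d(u,\bar S_\omega)\le\kappa\,r_\omega(u)^{1/3}\qquad\text{for all }u\text{ near }\bar u.\tag{9}$$
*If $(P_\omega)$ satisfies $(C_1)$ or $(C_2)$ at $\bar u$, the exponent can be replaced by $1/2$.*

*Proof* Under $(H_1)$, the set $\mathcal A$ is subanalytic, since the only quantifier in its definition ranges over the compact ball $\Theta$. All points of its closure are then tame, and Lemma 3.1 shows that admissible points give points of this closure. Under $(H_2)$, Lemmas 3.2 and 3.3 apply. In both cases, for almost every $\omega$, the conclusion of Proposition 2.3 holds at $(\bar u,f_\omega(\bar u),\omega)$ for every admissible $\bar u$.

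Fix such $\omega$ and $\bar u$. Let $u$ be near $\bar u$, and let $\delta>r_\omega(u)$ be small. Lemma 3.1 gives $u'\in\bar S_{\omega'}$ with $\|u'-u\|+\|\omega'-\omega\|\le C\delta^\theta$. The point $(u',f_{\omega'}(u'),\omega')$ lies in $\mathcal A$ and is close to the reference point. Proposition 2.3 yields
$$d(u,\bar S_\omega)\le\|u-u'\|+\kappa'\|\omega'-\omega\|\le C(1+\kappa')\delta^\theta .$$
Now let $\delta\downarrow r_\omega(u)$. □

**Theorem 3.2** *Assume $(H_1)$ or $(H_2)$, and let $\omega$ belong to the set of full measure in Theorem 3.1. Let $F$ be any locally Lipschitz map, and let $\bar u\in\bar S_\omega$ satisfy $Y_\omega(\bar x)\subset\operatorname{int}\Theta$. The following are equivalent:*

(i) *$\bar u$ is a local weak efficient solution of $(P_\omega)$.*

(ii) *For some $\alpha>0$, $\bar u$ is an unconstrained local minimizer of*
$$\Delta_{-\mathbb R^n_+}(F(u)-F(\bar u))+\alpha\,r_\omega(u)^{1/3}.$$

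(iii) *For some $\alpha>0$, $\bar u$ is an unconstrained local weak efficient solution for the objectives $F_i+\alpha\,r_\omega^{1/3}$, $i=1,\dots,n$.*

*Proof* Both (ii) and (iii) say that
$$\max_i\,(F_i(u)-F_i(\bar u))+\alpha\,r_\omega(u)^{1/3}\ge0\qquad\text{for all }u\text{ near }\bar u.$$
This implies (i), since $r_\omega=0$ on $\bar S_\omega$. Conversely, let $\ell$ be a common local Lipschitz constant of the $F_i$. Then (i) gives $\max_i(F_i(u)-F_i(\bar u))\ge-\ell\,d(u,\bar S_\omega)$ near $\bar u$, and (9) completes the proof. □

**Remark 3.2** The exceptional set of perturbations depends neither on $F$ nor on $\bar u$. By (2), on the set where $G_\omega\le0$ and $y\in Y_\omega(x)$, the estimate (9) also holds with $f_\omega-V_\omega$ in place of $r_\omega$. Thus partial calmness holds generically once the value function gap is replaced by its cube root.

The estimate also shows that every admissible point belongs to $\operatorname{cl}\bar S_\omega$. This consequence parallels the generic description of the closure of the feasible set in generalized semi-infinite programming [22].

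**Remark 3.3** Affine perturbations do not suffice for any fixed exponent. Take
$$f=(y^2-x_1^2)^{2l}+x_2y,\qquad g=y^2-1,\qquad\Theta=[-2,2],$$
with $l\ge1$. An affine perturbation of $f$ only translates $x_2$ and adds a constant. After a small perturbation, $g$ remains inactive near $y=0$. For small $|x_1|$, every lower-level solution satisfies $|y|\ge|x_1|$, since otherwise one of the points $\pm x_1$ is better. In the translated coordinates, the point $(\tau,0,0)$ has residual $\tau^{4l}$ for small $\tau>0$, while its distance to $\bar S$ is at least $\tau/\sqrt2$.

## 4 Sharpness of the Exponent

For smooth data, Theorem 3.1 shows that a stable obstruction to the exponent $1/2$ needs both nonconvexity and an active lower-level constraint. The following example has these two features, and its critical point is an efficient solution.

Let $n=n_1=2$, $n_2=q=1$ and $\Theta=[-2,2]$, with no upper-level constraints. Put
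$$\begin{aligned}F_1&=4x_1-x_2+13y,&F_2&=-2x_1+2x_2-8y,\\ f&=y^3+x_1y^2+x_2y,&g&=y^2-y.\end{aligned}\tag{10}$$

**Theorem 4.1** *Let $(F,f,g)$ be sufficiently close to (10) in $C^1\times C^3\times C^3$ on $[-1,1]^2\times\Theta$. Then there are an admissible point $\bar u\in\bar S$, a constant $c_0>0$, and points $u_\tau=(x_\tau,y_\tau)\to\bar u$ as $\tau\downarrow0$, with the following properties.*

(i) *For all $u\in\bar S$ near $\bar u$, one has $\max_i(F_i(u)-F_i(\bar u))\ge c_0\|u-\bar u\|$. In particular, $\bar u$ is a local efficient solution.*

(ii) *For small $\tau>0$, one has $g(u_\tau)<0$, $f_y(u_\tau)=0$, and*
$$r(u_\tau)\le f(u_\tau)-V(x_\tau)\le12\tau^3,\qquad d(u_\tau,\bar S)\ge c_0\tau,$$
$$F_i(u_\tau)\le F_i(\bar u)-\tau/2\quad(i=1,2).$$

*Consequently, (9) and assertions (ii) and (iii) of Theorem 3.2 fail at $\bar u$ if $1/3$ is replaced by any larger exponent.*

*Proof* Consider the $C^1$ map
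$$\chi=(a,b,c):=(f_{yy},\,f_y,\,-g)$$
and the linear forms
$$L_1:=2a-b+c,\qquad L_2:=-a+2b-2c .$$
For the data (10), $\chi(0)=0$, the derivative
$$D\chi(0)(x_1,x_2,y)=(2x_1+6y,\,x_2,\,y)$$
is invertible, and $F_i=L_i\circ D\chi(0)$. For nearby data, the inverse function theorem therefore gives a zero $\bar u$ of $\chi$ near $0$ at which $\chi$ is a local diffeomorphism. Moreover, near $\bar u$,
$$|F_i(u)-F_i(\bar u)-L_i(\chi(u))|\le\tfrac12\|\chi(u)\|_\infty .\tag{11}$$
We may also assume that $5\le f_{yyy}\le7$, $g_{yy}>0$ and $g(x,\pm2)>0$ on the box, and that $g_y\le-1/2$ near $\bar u$.

• *The residual.* For small $\tau\ge0$, put $u_\tau:=\chi^{-1}(-\tau,0,\tau)$. Let $z=y_\tau+h\in Y(x_\tau)$. If $h<0$, convexity of $g$ gives
$$0\ge g(x_\tau,z)\ge-\tau+|h|/2 .$$
Hence $h\ge-2\tau$ in all cases. By Taylor's formula,
$$f(x_\tau,z)-f(u_\tau)=-\tfrac\tau2h^2+\tfrac\zeta6h^3\qquad\text{for some }\zeta\in[5,7].$$
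This is at least $-\tau^3$ for $h\ge0$, and at least $-12\tau^3$ for $-2\tau\le h\le0$. Together with (2), this proves the residual estimate. The case $\tau=0$ shows that $\bar u\in\bar S$, and $\bar u$ is admissible because $g(\bar x,\pm2)>0$.

• *Efficiency.* Let $u\in\bar S$ be near $\bar u$. If $g(u)=0$, then $y$ is the left endpoint of the nondegenerate interval $Y(x)$, so $f_y(u)\ge0$. If $g(u)<0$, then $f_y(u)=0$ and $f_{yy}(u)\ge0$. Thus $\chi(u)\in K_1\cup K_2$, where
$$K_1:=\{c=0,\ b\ge0\},\qquad K_2:=\{b=0,\ a\ge0,\ c\ge0\}.$$
On $K_1$,
$$\tfrac13(2L_1+L_2)=a,\qquad\tfrac13(L_1+2L_2)=b,\qquad L_2\ge-a .$$
On $K_2$, we have $L_1=2a+c$. In both cases, $\max\{L_1,L_2\}\ge\|(a,b,c)\|_\infty$. Since $\chi$ is locally bi-Lipschitz, (11) proves (i).

• *The remaining estimates.* The point $(-\tau,0,\tau)$ has distance at least $\tau$ from $K_1\cup K_2$. Hence $d(u_\tau,\bar S)\ge c_0\tau$, after decreasing $c_0$ if necessary. Both $L_1$ and $L_2$ equal $-\tau$ at this point, so (11) gives $F_i(u_\tau)\le F_i(\bar u)-\tau/2$.

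Finally, $r(u_\tau)^\theta=o(\tau)$ for every $\theta>1/3$, which proves the last assertion. □

**Remark 4.1** The open set in Theorem 4.1 contains all sufficiently small perturbations of (10) from $\Omega_D$, for every $D$. Its lower-level problems satisfy the linear independence constraint qualification. The points $u_\tau$ are stationary for the lower level. Therefore neither this qualification, nor the addition of the lower-level first-order conditions, nor the use of $f-V$ in place of $\Psi$ improves the exponent.

## 5 Conclusions

The reformulation of Gadhi and Dempe does not satisfy the nonsmooth Mangasarian–Fromovitz constraint qualification. For Lipschitz subanalytic or $C^\infty$ data, almost every perturbation of it nevertheless satisfies a cube-root error bound at all admissible points. This gives an unconstrained characterization of the local weak efficient solutions of the perturbed bilevel problem. The exponent $1/3$ is the largest one valid in this generality, already for two objectives and three variables.

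The constant in the bound depends on the perturbation and on the point, and we have not estimated it. Data of finite smoothness that are not subanalytic are not covered.
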